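# Transition Matrix Estimation without Stationarity: Minimax Entrywise Rates and the Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transition matrix of a high dimensional vector autoregression (VAR) driven by martingale differences. The conditional covariance of the noise is unknown and, within fixed bounds, may be reset at every step as an arbitrary function of the past. Neither stationarity nor stability is assumed. We replace the sample covariances in the linear program of Han & Liu (2013) by cross moments with instruments built greedily from the data. In their stationary Gaussian model, this reduces the conditioning and dependence factors of their bound to at most their square roots, up to a logarithm. For matrices with $s$ nonzero entries per column, a second estimator has entrywise error of order $\sqrt{\log d/T}+s\log d/T$, even with unit roots. We prove matching lower bounds and, when the first term dominates, determine the exact minimax constant. It is the same as for stationary Gaussian series.

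## 1. Introduction

An entry of a VAR transition matrix measures the direct effect of one series on another, so entrywise error bounds decide whether the network of effects can be recovered. Suppose we observe $X_1,\dots,X_T\in\mathbb R^d$ with

$$X_{t+1}=A^\top X_t+Z_t. \tag{1.1}$$

Han & Liu (2013) take the $Z_t$ to be i.i.d. Gaussian and the series to be stationary with covariance $\Sigma$. For $\|A\|_2<1$ and $\|A\|_1\le M$, their Theorem 4.1 bounds the entrywise error of a linear program by

$$\varepsilon_{\rm HL}=\frac{32\|\Sigma^{-1}\|_1\|\Sigma\|_2\max_j\Sigma_{jj}}{(1-\|A\|_2)\min_j\Sigma_{jj}}\,(2M+5)\sqrt{\frac{\log d}{T}}. \tag{1.2}$$

Over an $\ell_q$ ball of radius $s$, it bounds the induced $\ell_1$ error by $4s\varepsilon_{\rm HL}^{1-q}$.

Later work covers higher lags (Han et al., 2015) and non-Gaussian or heteroskedastic noise (Wu & Wu, 2016; Krampe & Paparoditis, 2020; Wang & Tsay, 2023). These entrywise bounds keep the factor $\|\Sigma^{-1}\|_1$ and rely on stationarity and weak dependence. Lasso bounds (Basu & Michailidis, 2015; Kock & Callot, 2015) avoid that factor, but control an entry through the Euclidean error and so lose $\sqrt s$. Simchowitz et al. (2018) dispense with mixing, but need $T\gtrsim d$. Vu et al. (2025) obtain the entrywise rate $\sqrt{\log d/T}$ for stable symmetric $A$ with isotropic Gaussian noise.

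For independent data, the factor $\sqrt s$ is removed by debiasing weights (Javanmard & Montanari, 2014). Those weights depend on the whole design, which in a time series contains the noise. Deshpande et al. (2018) therefore choose weights sequentially and greedily in low dimensions, and Deshpande et al. (2023) treat sparse stationary Gaussian VARs. These are the methods closest to ours. For unrestricted adaptive designs, a loss in estimating single coordinates is unavoidable (Lin et al., 2023).

We show that a lower bound on the conditional variability of the series prevents this loss. There need not be any population covariance to estimate. Let the noise be conditionally Gaussian with any predictable covariance $\Psi_t$ satisfying $(\Psi_t)_{jj}\le\sigma^2$ and $(\Psi_t^{-1})_{jj}\le\omega$, with $\sigma,\omega$ fixed. If $A$ has $s$ nonzero entries per column, and $A$ and the trajectory are polynomially bounded in $d$, we achieve entrywise error

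$$O_P\Big(\sqrt{\frac{\log d}{T}}+\frac{s\log d}{T}\Big)$$

for $T\gtrsim s\log d$. When $s=o(\sqrt{T/\log d})$, the minimax error is

$$(1+o(1))\,\sigma\sqrt{\frac{\omega}{T}}\Big(\sqrt{\log d}+\sqrt{\tfrac12\log(ds)}\Big).$$

Both results extend to $\ell_q$ balls. They use exhaustive search in general. A linear program suffices when the sample variances are bounded and $s$ is in the latter range.

Section 2 gives the assumptions, Section 3 the estimators, and Section 4 the results. Section 5 concludes. The appendix contains the proofs for Section 4.

## 2. Background

We write $\|M\|_p$ for the induced $\ell_p$ norm, $\|M\|_{\max}$ for the largest absolute entry, and $M_{*j}$ for column $j$. The letters $c,C$ denote positive absolute constants. Throughout,

$$d\ge\max(T,8),\qquad n=T-1,\qquad \lambda=\sqrt{(\log d)/n}.$$

The $n\times d$ matrices $\mathbf X,\mathbf Y,\mathbf Z$ have rows $X_t^\top,X_{t+1}^\top,Z_t^\top$, so that $\mathbf Y=\mathbf XA+\mathbf Z$. For $q\in[0,1]$, with $0^0=0$, let

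$$\mathcal M(q,s)=\Big\{A:\max_j\sum_i|A_{ij}|^q\le s\Big\}.$$

Han & Liu (2013) print this constraint on rows. We use columns, as their estimator and the journal version (Han et al., 2015) do.

Let $\kappa\ge1$, $\nu>0$ and $\alpha\in(0,1]$. Call the law of a square integrable $X\in\mathbb R^d$ *$(\kappa,\nu,\alpha)$-exciting* if

$$\mathbb E(v^\top X)^2\le\kappa\,(\mathbb E|v^\top X|)^2\quad\text{for all }v, \tag{2.1}$$

and for each $i$ there is a measurable $f_i:\mathbb R^d\to[-1,1]$ with

$$\mathbb E[f_i(X)X]=\nu e_i,\qquad \mathbb Ef_i(X)^2\le\alpha^2. \tag{2.2}$$

We assume that $X_t$ is adapted to a filtration $(\mathcal F_t)_{t\in\mathbb Z}$ and that the following hold almost surely for $1\le t\le n$.

**(A1)** $\mathbb E[e^{uZ_{tj}}\mid\mathcal F_t]\le e^{u^2\sigma^2/2}$ for all real $u$ and all $j$.

**(A2)** The conditional law of $X_t$ given $\mathcal F_{t-h}$ is $(\kappa,\nu,\alpha)$-exciting, where $1\le h\le n$ is a fixed integer.

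Condition (A2) is in the spirit of the martingale small ball condition of Simchowitz et al. (2018). The next proposition shows how to check it.

**Proposition 2.1.**

(i) *If (2.1) holds and $Q=\mathbb EXX^\top$ satisfies $\max_i(Q^{-1})_{ii}\le\omega$, then the law of $X$ is $(\kappa,(\kappa\omega)^{-1/2},1)$-exciting.*

(ii) *Let $R\ge1$ and $p_R=\mathbb P(|N(0,1)|\le R)$. If $\max_i(\Psi^{-1})_{ii}\le\omega$, then $N(m,\Psi)$ is $(3,\ p_R/(R\sqrt\omega),\ 1/R)$-exciting for every mean $m$.*

*Proof.* (i) The set $\{\mathbb E[f(X)X]:|f|\le1\}$ is convex, and compact by weak-star compactness. Its support function is
$$\mathbb E|v^\top X|\ge\sqrt{v^\top Qv/\kappa}\ge|v_i|/\sqrt{\kappa\omega}.$$
It therefore contains $e_i/\sqrt{\kappa\omega}$.

(ii) A Gaussian $Y$ with any mean has $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$ then gives (2.1). Put $\omega_i=(\Psi^{-1})_{ii}$ and $g=e_i^\top\Psi^{-1}(X-m)/\sqrt{\omega_i}$. Then $g$ is standard normal and $\mathbb E[X\mid g]=m+ge_i/\sqrt{\omega_i}$. Let $\bar g$ be $g$ clipped to $[-R,R]$. Since $\mathbb E\bar g=0$ and $\mathbb Eg\bar g=p_R$, the function $f_i=\sqrt{\omega_i/\omega}\,\bar g/R$ satisfies (2.2). ∎

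For a centered scalar $Z$, we have $\mathbb E|m+Z|\ge\max(|m|,\mathbb E|Z|/2)$. Hence (2.1) passes from a centered vector to all its translates, with constant $1+4\kappa$. If (1.1) starts from an arbitrary $X_0$, then (A2) with $h=1$ can thus be checked on the innovations alone. It places no restriction on $A$.

## 3. Methods and Algorithms

By (2.2), $f_i(X_t)$ would be an ideal instrument for row $i$ of $A$. But $f_i$ is unknown and may change at every step. We do not estimate it. We write down a potential that $f_i$ would keep small in expectation, and after seeing $X_t$ we choose the number that minimizes this potential. That choice does at least as well as $f_i(X_t)$.

Greedy minimization of exponential potentials comes from discrepancy theory (Spencer, 1977). Bounded instruments for scalar autoregressions were used by So & Shin (1999).

**The instruments.** A *dictionary* is a countable family $\mathcal V$ of vectors with $\nu\|v\|_\infty\le1$, carrying positive weights $\pi(v)$ of total mass at most one. Set
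$$\eta=\frac1{8\kappa},\qquad \zeta=4\sqrt h\,\lambda,\qquad I_t=\{t,t-h,t-2h,\dots\}\cap[1,n].$$
For each $i$, and for $t=1,\dots,n$ in turn, choose $W_{ti}\in[-1,1]$ to minimize

$$\begin{aligned}\Phi_{ti}={}&\sum_{v\in\mathcal V}\pi(v)\exp\sum_{u\in I_t}\Big[\eta(\nu v_i-W_{ui}\,v^\top X_u)-(v^\top X_u)^2\Big]\\&+\exp\sum_{u\in I_t}\Big[\zeta(W_{ui}^2-\alpha^2)-\zeta^2/8\Big].\end{aligned} \tag{3.1}$$

This function is finite, continuous and strictly convex in $W_{ti}$. Its minimizer is $\mathcal F_t$-measurable. Define

$$G=\frac{W^\top\mathbf X}{n\nu},\qquad G_1=\frac{W^\top\mathbf Y}{n\nu},\qquad \lambda_0=\frac{\sqrt6\,\sigma\lambda}{\nu}.$$

Then $G_1=GA+E$, where $E=W^\top\mathbf Z/(n\nu)$ is unobserved.

**The linear program.** Use the dictionary
$$\mathcal V_1=\{\pm2^{-m}e_k/\nu:\ k\le d,\ m\in\mathbb Z,\ 1\le2^m\le n\}.$$
It has at most $d^2$ elements, and we give each the weight $d^{-2}$. Let

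$$\widehat A_{*j}\in\operatorname*{argmin}_v\|v\|_1\quad\text{subject to}\quad\|Gv-(G_1)_{*j}\|_\infty\le\lambda_0. \tag{3.2}$$

This is the program of Han & Liu with $G,G_1$ in place of the sample covariances, in the instrumental variable form of Gautier & Tsybakov (2011). It requires $nd$ scalar convex minimizations, each with $O(d\log T)$ terms, and $d$ linear programs.

**The exhaustive estimator.** For a fraction $a/b$ in lowest terms, let $\operatorname{ht}(a/b)=\max(|a|,|b|)$. For $u\in\mathbb Q^d$ put
$$L(u)=4\sum_{k:u_k\ne0}\log\big(d\operatorname{ht}(u_k)\big).$$
At most $4N$ nonzero rationals have height $N$, and $\operatorname{ht}(x-y)\le2\operatorname{ht}(x)\operatorname{ht}(y)$. Hence

$$\sum_{u\ne0}e^{-L(u)}\le(1+5d^{-4})^d-1\le\tfrac12,\qquad L(u-u')\le L(u)+L(u'). \tag{3.3}$$

The dictionary $\mathcal V_2$ has an element $2^{-m}u/(\nu\|u\|_\infty)$ of weight $2^{-m}e^{-L(u)}$ for each $u\in\mathbb Q^d\setminus\{0\}$ and each integer $m\ge0$. With the resulting $G,G_1$, we correct a minimum description length fit (Barron & Cover, 1991):

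$$\widetilde A_{*j}\in\operatorname*{argmin}_{b\in\mathbb Q^d}\big\{\|\mathbf Y_{*j}-\mathbf Xb\|_2^2+8\sigma^2L(b)\big\},\qquad \check A=\widetilde A+G_1-G\widetilde A. \tag{3.4}$$

The minimum exists because $L$ has finite sublevel sets. Neither estimator takes $q$, $s$ or $\|A\|_1$ as an input.

## 4. Theoretical Properties

The size of the trajectory enters our bounds through the observable quantity

$$\gamma=\max\Big\{\sigma,\ \nu,\ n^{-1/2}\max_k\|\mathbf X_{*k}\|_2\Big\}.$$

### 4.1. Main Results

**Theorem 4.1.** *Assume (A1), (A2) and $n\ge160\kappa h\log d$. Put $\mu=45\kappa\sqrt h\,\gamma\lambda/\nu$. With probability at least $1-3/d$,*

$$\|\widehat A-A\|_{\max}\le2\lambda_0+2\mu\|A\|_1 .$$

*On the same event, if $A\in\mathcal M(q,s)$, then $\|\widehat A-A\|_1\le2s\|\widehat A-A\|_{\max}^{1-q}$. If also $4\mu s\le(4\lambda_0)^q$, then*

$$\|\widehat A-A\|_{\max}\le4\lambda_0,\qquad\|\widehat A-A\|_1\le2s(4\lambda_0)^{1-q}.$$

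**Corollary 4.2.** *In the stationary Gaussian model with $\|A\|_2<1$, let*
$$\chi=\|\Sigma\|_2\|\Sigma^{-1}\|_2,\qquad\tau=\frac1{1-\|A\|_2},\qquad h=\lceil\tau\log(2\chi)\rceil.$$
*If $n\ge480h\log d$, then (3.2) can be tuned so that, with probability at least $1-4/d$,*

$$\|\widehat A-A\|_{\max}\le C\sqrt\chi\,\big(1+\sqrt h\,\|A\|_1\big)\lambda .$$

For comparison, $\varepsilon_{\rm HL}\ge32\chi\tau(2M+5)\sqrt{\log d/T}$, and $h\le2\chi\tau$. If the sample size condition fails, then $\varepsilon_{\rm HL}>1$, so the zero matrix meets both bounds of Han & Liu. Their rates are therefore recovered in every regime, up to an absolute constant. The factor $\chi\tau$ improves to $\sqrt{\chi\tau\log(2\chi)}$.

The second estimator reduces the dependence on $\gamma$ to a power $q$, and to a logarithm for exactly sparse matrices.

**Theorem 4.3.** *Assume (A1), (A2) and $A\in\mathcal M(q,s)$. Put*

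$$\ell=\log\max\Big\{d,\ \|A\|_{\max},\ \frac\gamma\sigma,\ \frac\gamma\nu\Big\},\qquad s_*=1+s\Big(\frac\gamma\sigma\Big)^q\Big(\frac n\ell\Big)^{q/2}.$$

*With probability at least $1-4/d$, we have $\|E\|_{\max}\le\lambda_0$ and, whenever $n\ge C\kappa hs_*\ell$,*

$$\|\check A-A-E\|_{\max}\le C\kappa\,\frac\sigma\nu\cdot\frac{\sqrt h\,s_*\ell}{n}.$$

*Soft thresholding $\check A$ at any level $\varepsilon\ge\|\check A-A\|_{\max}$ gives induced $\ell_1$ error at most $s(2\varepsilon)^{1-q}$.*

### 4.2. Optimality

Fix $\sigma,\omega$ with $\sigma^2\omega\ge1$. Let $\mathcal P(q,s,\Gamma)$ consist of the processes satisfying (1.1) for $t\ge0$ such that:

- given $\mathcal F_t$, $Z_t\sim N(0,\Psi_t)$, where $\Psi_t$ is any $\mathcal F_t$-measurable matrix with $(\Psi_t)_{jj}\le\sigma^2$ and $(\Psi_t^{-1})_{jj}\le\omega$ for all $j$;
- $A\in\mathcal M(q,s)$ and $\|A\|_{\max}\le1$;
- $\max_k\|\mathbf X_{*k}\|_2\le\Gamma\sigma\sqrt n$ with probability at least $1-1/d$.

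These processes satisfy (A1) and (A2) with $h=1$.

**Theorem 4.4.** *Fix $q\in[0,1)$ and $\epsilon\in(0,1)$. Let $T\to\infty$ with $s\ge1$, $\Gamma\ge3$, $\log\Gamma=O(\log d)$ and $s\Gamma^q\lambda^{1-q}\to0$. Put $k=s\lambda^{-q}$ and*

$$r^*=\sigma\sqrt{\frac\omega n}\Big(\sqrt{\log d}+\sqrt{\tfrac12\log(dk)}\Big).$$

*Then, with the infimum over all estimators,*

$$\inf_{\bar A}\sup_{\mathcal P(q,s,\Gamma)}\mathbb P\big(\|\bar A-A\|_{\max}\ge r\big)\longrightarrow\begin{cases}0,&r=(1+\epsilon)r^*,\\1,&r=(1-\epsilon)r^*.\end{cases}$$

*The upper bound is attained by soft thresholding $\check A$. If $s\Gamma\lambda^{1-q}\to0$, it is also attained by soft thresholding $\widehat A+G_1-G\widehat A$. The lower bound holds over the stationary Gaussian members of the class, and over those with $\|A\|_2\le1/2$ if $T\ge\log^3d$.*

For $q=0$ the class can contain unit roots and cointegration. Indeed, $\|A\|_2\le1$ and $\|X_0\|_2\le\sigma d$ imply $\mathbb E\|X_t\|_2^2\le2\sigma^2d^2$ for $t\le T$. Markov's inequality then permits $\Gamma=d^2$.

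**Corollary 4.5.** *In Theorem 4.4, let $q=0$. If all nonzero entries of $A$ have modulus at least $(2+\epsilon)r^*$, then thresholding $\check A$ recovers $\operatorname{sign}(A)$ with probability tending to one, uniformly over the class. With $(2-\epsilon)r^*$ in its place, every procedure has worst case success probability tending to zero.*

This threshold has the form known for the Gaussian sequence model (Butucea et al., 2018). The last theorem shows that the second order term is also necessary.

**Theorem 4.6.** *Let $\sigma=1$, $\omega=2$, $q\in[0,1]$, $s\ge2$, $\tau\ge2$, $\lambda\le1$ and $d\ge\max(T^4,\tau^4,C)$. For every estimator $\bar A$ there is a stationary Gaussian process in $\mathcal P(q,s,3\sqrt\tau)$ with $\|A\|_2\le1-1/\tau$ such that, with probability at least $1/3$,*

$$\|\bar A-A\|_{\max}\ge c\min\{1,\ \lambda+s\tau^{q/2}\lambda^{2-q}\}.$$

*If $s\lambda^{1-q}\le1$, the same statement holds for the event $\|\bar A-A\|_1\ge cs\lambda^{1-q}$.*

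In this range, Theorem 4.3 and the zero estimator show that the minimax entrywise rate is $\min\{1,\lambda+s\Gamma^q\lambda^{2-q}\}$. The minimax $\ell_1$ rate is $s\lambda^{1-q}$ when $s\Gamma^q\lambda^{1-q}\le1$.

## 5. Conclusion

Greedy instruments allow the transition matrix to be estimated entrywise without stationarity, stability or independent innovations. In the regime of Theorem 4.4, dropping these assumptions does not change even the minimax constant.

Several limitations remain. The tuning uses the constants in (A1) and (A2). The estimator (3.4) takes exponential time, and we do not know whether its dependence on $\gamma$ can be achieved efficiently. We have not shown that the factor $\sqrt h$ is necessary, and the exact constant is obtained only for the entrywise norm.

## Appendix: Proofs

### A.1. Properties of the instruments

**Lemma A.1.** *Let $Y,w$ be random variables with $\mathbb EY^2\le\kappa(\mathbb E|Y|)^2<\infty$ and $|w|\le1$. If $b=\mathbb E[wY]\le1$, then $\mathbb E\exp\{\eta(b-wY)-Y^2\}\le1$.*

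*Proof.* Let $S=\mathbb EY^2$ and $D=\mathbb E\min(Y^2,1)$. Since $Y^2=\min(Y^2,1)\max(Y^2,1)$, Cauchy–Schwarz gives $(\mathbb E|Y|)^2\le D(1+S)$. Thus $D\ge S/(\kappa(1+S))$.

Suppose $S\le1$. We use the pointwise inequality
$$e^{-\eta wy-y^2}\le1-\eta wy+\eta y^2-\tfrac14\min(y^2,1).$$
For $|y|>1$, the left side is at most $e^{-7/8}$ and the right side is at least $3/4$. For $|y|\le1$, put $x=\eta wy$, so that $|x|\le|y|/8$. Multiplying $e^{-x-x^2}\le1-x$ by $e^{x^2-y^2}\le1-y^2/2$ bounds the left side by $1-x-7y^2/16$, which proves the inequality. Since $D\ge4\eta S$, taking expectations gives $\mathbb Ee^{-\eta wY-Y^2}\le1-\eta b\le e^{-\eta b}$.

Suppose $S>1$, so that $D\ge4\eta$. We have $-\eta wy-y^2\le\eta^2/2-y^2/2$ and $e^{-y^2/2}\le1-\min(y^2,1)/3$. Therefore
$$\mathbb Ee^{-\eta wY-Y^2}\le e^{\eta^2/2-4\eta/3}\le e^{-\eta}\le e^{-\eta b}.\qquad∎$$

**Lemma A.2.** *For any dictionary there is an event $\mathcal E$, of probability at least $1-1/d$, on which for all $i$ and all $v\in\mathcal V$,*

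$$\eta n\nu\,[(I-G)v]_i\le\|\mathbf Xv\|_2^2+h\log\frac{d^3}{\pi(v)},\qquad \frac{\|W_{*i}\|_2^2}{n}\le\alpha^2+2\sqrt h\,\lambda. \tag{A.1}$$

*Proof.* Condition on $\mathcal F_{t-h}$, and let $f_i$ satisfy (2.2) for the conditional law of $X_t$. Each term of $\Phi_{ti}$ is the corresponding $\mathcal F_{t-h}$-measurable term of $\Phi_{t-h,i}$ times one new factor.

Replacing $W_{ti}$ by $f_i(X_t)$ cannot decrease $\Phi_{ti}$. After this replacement, every new factor has conditional mean at most one. For the dictionary terms this is Lemma A.1, with $Y=v^\top X_t$ and $b=\nu v_i$. For the last term it is Hoeffding's lemma, since $f_i^2\in[0,1]$. Hence $\mathbb E\Phi_{ti}\le\mathbb E\Phi_{t-h,i}$. The potential is at most 2 when $I_t$ is empty, so $\mathbb E\Phi_{ti}\le2$.

By Markov's inequality, with probability at least $1-2/d^2$, we have $h^{-1}\sum_{t=n-h+1}^n\Phi_{ti}\le d^3$ for all $i$. Concavity then gives
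$$\sum_{t=n-h+1}^n\log\Phi_{ti}\le3h\log d .$$
The corresponding sets $I_t$ partition $\{1,\dots,n\}$. Keeping only the term of $v$ in each $\Phi_{ti}$ gives the first inequality. Keeping only the last term gives $\|W_{*i}\|_2^2/n\le\alpha^2+\zeta/8+3h\lambda^2/\zeta$, which implies the second. ∎

**Lemma A.3.** *Let $u\ne0$, $\bar u=u/(\nu\|u\|_\infty)$ and $1\le H\le n/(32\kappa h)$. Suppose that $\pm2^{-m}\bar u$ belong to $\mathcal V$ with weight at least $d^3e^{-H}$ for every integer $m$ with $1\le2^m\le\max(1,\|\mathbf X\bar u\|_2)$. Then, on $\mathcal E$,*

$$\|(I-G)u\|_\infty\le\frac{20\kappa\sqrt{hH}}{n\nu}\,\|\mathbf Xu\|_2 .$$

*Proof.* Put $x=\|\mathbf X\bar u\|_2$. Choose $i$ and $v=\pm\bar u$ with $\nu v_i=1$. Since $\|W_{*i}\|_2\le\sqrt n$, (A.1) gives
$$\eta(n-\sqrt n\,x)\le x^2+hH.$$
Recall that $hH\le\eta n/4$. If $x^2<hH$, the left side is at least $\eta n/2$ and the right side is smaller. So $x\ge\sqrt{hH}$.

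Choose $m\ge0$ with $y=2^{-m}x\in[\sqrt{hH},2\sqrt{hH})$. Applying (A.1) to $\pm2^{-m}\bar u$ gives
$$\eta n\nu\,2^{-m}\|(I-G)\bar u\|_\infty\le y^2+hH\le\tfrac52\sqrt{hH}\,y .$$
Rescaling proves the claim. ∎

We also need a noise bound. For any adapted sequence $(c_t)$, iterating (A1) gives

$$\mathbb E\exp\Big\{\sum_tc_tZ_{tj}-\frac{\sigma^2}2\sum_tc_t^2\Big\}\le1. \tag{A.2}$$

Taking $c_t$ proportional to $W_{ti}$, we obtain for fixed $V,x>0$

$$\mathbb P\Big(|E_{ij}|>\frac{x\sigma}\nu\sqrt{\frac Vn},\ \ \|W_{*i}\|_2^2\le nV\Big)\le2e^{-x^2/2}. \tag{A.3}$$

With $V=1$ and $x=\sqrt{6\log d}$, this shows that $\|E\|_{\max}\le\lambda_0$ with probability at least $1-2/d$.

### A.2. Proof of Theorem 4.1

Work on $\mathcal E\cap\{\|E\|_{\max}\le\lambda_0\}$. If $\mu<1$, then $\|\mathbf Xe_k\|_2/\nu\le\sqrt n/\lambda\le n$. Lemma A.3 applies to each $e_k$ with $H=5\log d$, and gives

$$\|I-G\|_{\max}\le\mu. \tag{A.4}$$

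Fix a column $a$ of $A$ and its estimate $\hat a$. Put $\Delta=\hat a-a$ and $x=\|\Delta\|_\infty$. The vector $a$ is feasible in (3.2), so $\|G\Delta\|_\infty\le2\lambda_0$ and $\|\hat a\|_1\le\|a\|_1$. Consequently,

$$x\le2\lambda_0+\mu\|\Delta\|_1.$$

This follows from (A.4) if $\mu<1$, and is trivial otherwise. Also,

$$\|\Delta\|_1\le\sum_k\big(|\Delta_k|+|a_k|-|\hat a_k|\big)\le2\sum_k\min(|a_k|,x)\le2\min(\|a\|_1,\ sx^{1-q}).$$

The first two claims follow. Finally, if $x>4\lambda_0$, then $x/2<2\mu sx^{1-q}$. This gives $(4\lambda_0)^q\le x^q<4\mu s$, which the last hypothesis excludes. ∎

### A.3. Proof of Corollary 4.2

Stationarity gives $A^\top\Sigma A\preceq\Sigma$, and the choice of $h$ gives
$$(A^h)^\top\Sigma A^h\preceq\|A\|_2^{2h}\chi\Sigma\preceq\Sigma/4.$$
The conditional law of $X_t$ given $\mathcal F_{t-h}$ is therefore Gaussian with covariance at least $\Sigma/2$. Apply Proposition 2.1(ii) with $R=1$ and $\omega=2\max_i(\Sigma^{-1})_{ii}$, and take $\sigma^2=\max_j\operatorname{Var}(Z_{tj})$.

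The same two inequalities and Cauchy–Schwarz bound the lag $l$ autocovariance of coordinate $k$ by $2^{-\lfloor l/h\rfloor}\Sigma_{kk}$ in modulus. The covariance matrix of $\mathbf X_{*k}$ thus has norm at most $4h\Sigma_{kk}$. By Gaussian concentration, with probability at least $1-1/d$,
$$\|\mathbf X_{*k}\|_2\le\Sigma_{kk}^{1/2}\big(\sqrt n+4\sqrt{h\log d}\big)\quad\text{for all }k.$$
Then $\sigma/\nu\le\gamma/\nu\le C\sqrt\chi$, and Theorem 4.1 applies. ∎

### A.4. Proof of Theorem 4.3

*Step 1: the preliminary fit.* Write $a=A_{*j}$, $\tilde a=\widetilde A_{*j}$ and $z=\mathbf Z_{*j}$. Apply (A.2) with $c_t=\pm X_t^\top(b-a)/(2\sigma^2)$, and take a union bound using (3.3). With probability at least $1-1/d$, for all $j$ and all $b\in\mathbb Q^d$,

$$2|z^\top\mathbf X(b-a)|\le\tfrac12\|\mathbf X(b-a)\|_2^2+4\sigma^2\big(L(b)+3\log d\big).$$

Intersect this event with $\mathcal E\cap\{\|E\|_{\max}\le\lambda_0\}$, and fix the data. Optimality in (3.4) gives, for every $b\in\mathbb Q^d$,

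$$\tfrac12\|\mathbf X(\tilde a-a)\|_2^2+4\sigma^2L(\tilde a)\le\tfrac32\|\mathbf X(b-a)\|_2^2+12\sigma^2L(b)+24\sigma^2\log d. \tag{A.5}$$

*Step 2: a comparison vector.* We use random rounding, as in Maurey's empirical method. Put
$$B=e^\ell,\qquad\theta=(\sigma/\gamma)\sqrt{\ell/n}\in[B^{-2},1],\qquad\delta=1/\lceil1/\theta\rceil\in[\theta/2,\theta].$$
Round each $a_k$ independently and without bias to an adjacent point $b_k$ of $\delta\mathbb Z$. With $p_k=\min(1,|a_k|/\delta)$,

$$\mathbb P(b_k\ne0)\le p_k,\qquad\mathbb E|b_k-a_k|\le2\delta p_k,\qquad\operatorname{Var}b_k\le\delta^2p_k .$$

Moreover $\sum_kp_k\le s\delta^{-q}\le2s_*$, and independence gives $\mathbb E\|\mathbf X(b-a)\|_2^2\le n\gamma^2\delta^2\sum_kp_k$. By Markov's inequality, some realization satisfies

$$\|b\|_0\le8s_*,\qquad\|b-a\|_1\le16\theta s_*,\qquad\|\mathbf X(b-a)\|_2^2\le8\sigma^2s_*\ell .$$

Each $b_k$ has height at most $2B^2(B+1)\le B^4$, so $L(b)\le160s_*\ell$. By (A.5) and (3.3), the vector $u=\tilde a-b$ satisfies
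$$L(u)\le Cs_*\ell,\qquad\|\mathbf Xu\|_2^2\le C\sigma^2s_*\ell.$$

*Step 3: the correction.* Every $v$ with $\nu\|v\|_\infty=1$ has $\|\mathbf Xv\|_2\le d\sqrt n\,\gamma/\nu\le B^3$. Under the sample size condition, Lemma A.3 therefore applies to $u$, if $u\ne0$, with $H=L(u)+6\ell$. It also applies to each $e_k$ with $H=10\ell$. Hence

$$\begin{aligned}\|(I-G)(\tilde a-a)\|_\infty&\le\|(I-G)u\|_\infty+\|I-G\|_{\max}\|b-a\|_1\\&\le\frac{C\kappa\sigma\sqrt h\,s_*\ell}{n\nu}+\frac{C\kappa\gamma\sqrt{h\ell}}{\nu\sqrt n}\,\theta s_* .\end{aligned}$$

The two terms have the same order, by the definition of $\theta$. Since $\check A-A-E=(I-G)(\widetilde A-A)$, the bound follows.

After soft thresholding at level $\varepsilon$, entry $(i,j)$ has error at most $\min(|A_{ij}|,2\varepsilon)$. Summing over $i$ proves the last claim. ∎

### A.5. Proof of Theorem 4.4 and Corollary 4.5

Put
$$x_1=2\sqrt{\log d},\qquad x_2=\sqrt{2\log(dk)},\qquad\varsigma=\sigma\sqrt{\omega/n}.$$
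Then $r^*=(x_1+x_2)\varsigma/2\ge\lambda$. The hypotheses imply $\lambda\to0$ and $k\lambda\to0$. Eventually $1\le k\le\sqrt d$, and so $x_2\le x_1$.

*Upper bound.* Use Proposition 2.1(ii) with a fixed $R$ such that $1/p_R<1+\epsilon$. With probability tending to one, $\gamma\le\Gamma\sigma$ and $\ell=O(\log d)$. Theorem 4.3 then gives $\|\check A-A-E\|_{\max}=o(\lambda)$.

Apply (A.3) with $V=\alpha^2+2\lambda$, as (A.1) allows. The scale $(\sigma/\nu)\sqrt{V/n}$ equals $(1+o(1))\varsigma/p_R$. The set $J=\{(i,j):|A_{ij}|>\epsilon\lambda\}$ has at most $dk/\epsilon$ elements. Two union bounds show that, with probability tending to one uniformly over the class,

$$\|\check A-A\|_{\max}\le(1+\epsilon)x_1\varsigma,\qquad\max_{J}|\check A_{ij}-A_{ij}|\le(1+\epsilon)x_2\varsigma. \tag{A.6}$$

Soft threshold at $(1+\epsilon)(x_1-x_2)\varsigma/2$. On $J$ the error is at most $(1+\epsilon)r^*$. Off $J$ it is at most $(1+\epsilon)r^*+2\epsilon\lambda$, because soft thresholding is 1-Lipschitz. Replacing $\epsilon$ by $\epsilon/4$ proves the upper bound.

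If $s\Gamma\lambda^{1-q}\to0$, then Theorem 4.1 and (A.4) give $\|(I-G)(\widehat A-A)\|_{\max}=o(\lambda)$. So the same argument applies to $\widehat A+G_1-G\widehat A$.

For Corollary 4.5, use (A.6) with $\epsilon/4$, and keep the entries whose modulus exceeds $(1+\epsilon/4)x_1\varsigma$.

*Lower bound.* Call the first $\lfloor d/2\rfloor$ coordinates sources and the rest targets. Let $\Psi$ be diagonal, with entries $1/\omega$ on sources and $\sigma^2$ on targets. Put $\vartheta=2(1-\epsilon)r^*$ and $k'=\lfloor s\vartheta^{-q}\rfloor$, so that $k'\asymp k$.

Form $k'$ disjoint groups of $N\asymp d/k$ sources. For each target and each group, independently, draw no edge with probability $1/2$. Otherwise draw one edge of weight $\vartheta$ from a uniform member of the group.

Then $A\in\mathcal M(q,s)$ and $A^2=0$. In the stationary process, each coordinate is i.i.d. over time with variance at most $2\sigma^2$ for large $T$. Gaussian concentration places the process in $\mathcal P(q,s,3)$. With prior probability tending to one, every row of $A$ has $O(k+\log d)$ nonzero entries. In that case
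$$\|A\|_2^2\le\|A\|_1\|A\|_\infty=O\big(\lambda^2k(k+\log d)\big),$$
which tends to zero if $T\ge\log^3d$.

An estimator with error below $\vartheta/2$ determines $A$. It thus suffices to show that the posterior mode is wrong with probability tending to one. This also proves the second half of Corollary 4.5.

Reveal the sources at time 0, and let $D$ be the matrix of sources at times $0,\dots,T-1$. With probability tending to one, $\|\omega D^\top D/T-I\|_{\max}=O(\lambda)$. Condition on such a $D$. The targets are then independent regression problems.

Fix a target, with noise vector $z$. Deleting its true edge from source $i$ multiplies the posterior by $N\exp(m_ig_i-m_i^2/2)$, where

$$m_i=\frac{\vartheta\|D_{*i}\|_2}{\sigma}=(1-\epsilon+o(1))(x_1+x_2),\qquad g_i=-\frac{D_{*i}^\top z}{\sigma\|D_{*i}\|_2}.$$

The mode is therefore wrong if $g_i>\phi(m_i)$, where $\phi(m)=m/2-(\log N)/m$. Since $\log N=(x_1^2-x_2^2)/2+O(1)$, we have $\phi(x_1+x_2)=x_2+o(1)$. Since $\phi'\ge1/2$, eventually $\phi(m_i)\le(1-\epsilon/2)x_2$.

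With probability at least $1/2$, the target has at least $k'/2$ edges. The corresponding $g_i$ have covariance at least $(1-O(k\lambda))I$. They can be written as i.i.d. $N(0,1-o(1))$ variables plus an independent centered Gaussian vector. At the index maximizing the first part, the second is nonnegative with probability at least $1/2$. So this target is misidentified with probability at least

$$c\min\big\{1,\ k'\,\mathbb P\big(N(0,1)>(1-\epsilon/3)x_2\big)\big\}.$$

As $e^{-x_2^2/2}=1/(dk)$, this quantity times $d$ tends to infinity. There are at least $d/2$ independent targets, which completes the proof. ∎

### A.6. Proof of Theorem 4.6

In both constructions below, each coordinate is i.i.d. over time with variance at most $\tau$. Gaussian concentration and $\lambda\le1$ then give the required bound with $\Gamma=3\sqrt\tau$.

*The first order terms.* Take $\Psi=I$. Let only the last column of $A$ be nonzero, equal to $c_0\lambda\mathbf 1_S$ for a $k$-subset $S$ of $\{1,\dots,d-1\}$. Use $k=1$ for the entrywise bound, and $k=\lfloor s\lambda^{-q}\rfloor\le1/\lambda$ for the $\ell_1$ bound. For $c_0\le1/2$ these matrices satisfy the constraints.

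The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides, for $d-1\ge4k$, at least $\exp\{0.2k\log((d-1)/k)\}$ such sets with pairwise symmetric differences exceeding $k/2$. After revealing the first $d-1$ coordinates of $X_0$, the pairwise Kullback–Leibler divergences are at most $Tkc_0^2\lambda^2\le2c_0^2k\log d$. For small $c_0$, Fano's inequality gives the lower bounds $c\lambda$ and $ck\lambda$.

*The second order term.* We adapt the sparse mixtures of Ren et al. (2015) and Cai & Guo (2017). Let $\rho=1-1/\tau$ and $m=\lceil\tau\rceil$. Form $p\ge d^{3/4}/4$ disjoint chains
$$U^1\to\dots\to U^m\to V$$
with unit innovation variances. The last link has weight $1/4$ and all others have weight $\rho$. Reserve two further coordinates $x,y$, and let any remaining ones be standard white noise.

We have $g^2:=\operatorname{Var}U^m\in[\max(1,\tau/16),\tau]$ and $g_1^2:=\operatorname{Var}V=1+g^2/16$. The correlation of $U^m_{t-1}$ and $V_t$ is $r=g/(4g_1)\ge1/\sqrt{17}$. Put

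$$k=\Big\lfloor\min\big\{\tfrac s2(\sqrt\tau/\lambda)^q,\ \lambda^{-2}\big\}\Big\rfloor\ge1,\qquad\beta^2=\frac{k\lambda^2}{256},\qquad\theta=r\beta^2 .$$

Under the null, $x$ and $y$ are independent standard white noises. For a set $S$ of $k$ chains, let $\bar U_t$ and $\bar V_t$ be the sums of $U^m_t$ and $V_t$ over $S$, scaled to unit variance. Under alternative $S$,

$$x_t=\beta\bar U_{t-1}+\sqrt{1-\beta^2}\,\varepsilon_t,\qquad y_{t+1}=\theta x_t-\beta\bar V_t+\sqrt{1-\beta^2+\theta^2}\,\varepsilon'_t,$$

where $\varepsilon_t,\varepsilon_t'$ are fresh standard normals. Then $x_t$ and $y_{t+1}$ have unit variances and are uncorrelated.

We check the constraints. The matrix $\Psi$ is diagonal with entries in $[1/2,1]$. Every coefficient from a chain into $x$ or $y$ has modulus at most $\lambda/\sqrt\tau$. Each column therefore has $\sum_i|A_{ij}|^q\le1+k(\lambda/\sqrt\tau)^q\le s$. The links of weight $\rho$ share no row or column with the other links, which form a block of norm at most $1/4+2\beta+\theta<1/2$. Hence $\|A\|_2\le\rho$.

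Let $\xi_t$ collect the chain innovations that reach the nodes $V$ at time $t$. The data are a function of the i.i.d. vectors $(\xi_t,x_t,y_{t+1})$, $0\le t\le T$, and of independent variables whose law is the same under all hypotheses.

Each of these vectors is standard Gaussian under the null. Under $S$ its covariance is $I+K_S$, where
$$K_S=\begin{pmatrix}0&F_S\\F_S^\top&0\end{pmatrix},\qquad F_S=k^{-1/2}\mathbf 1_S\otimes F.$$
Here $F$ is a fixed two-column matrix with $\operatorname{tr}(F^\top F)=\beta^2(2+\theta^2-2\theta r)\le2\beta^2$. With $J=|S\cap S'|$, the densities of one vector satisfy

$$\int\frac{p_Sp_{S'}}{p_0}=\det(I-K_SK_{S'})^{-1/2}=\det\Big(I_2-\frac JkF^\top F\Big)^{-1}\le e^{4\beta^2J/k}.$$

Draw $S,S'$ independently and uniformly. Then $J$ is hypergeometric, and its exponential moments are at most those of $\mathrm{Bin}(k,k/p)$ (Hoeffding, 1963). Also $4(T+1)\beta^2/k\le(\log d)/8$ and $k\le T\le d^{1/4}$. The chi-square divergence of the mixture from the null is therefore at most

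$$\mathbb E\,d^{J/8}-1\le\exp(k^2d^{1/8}/p)-1\le\exp(4d^{-1/8})-1 .$$

For $d\ge C$, the total variation distance is at most $1/3$. The coefficient of $x$ in the equation for $y$ is $0$ under the null and $\theta$ under every alternative. So any estimator errs by at least $\theta/2$ with probability at least $1/3$ under one of these hypotheses. Finally, $\theta\ge c\min\{1,s\tau^{q/2}\lambda^{2-q}\}$. Taking the larger of the two entrywise bounds proves the theorem. ∎
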